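# Sharp Approximation Rates of Nonlinear Convolutional Architectures for Time Series Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Li and Li (2021) bounded the error of dilated convolutional networks on linear temporal relationships by a memory term and a spectral term. Their theorem and its later refinement assume a linear activation. We remove this assumption, keeping the same targets and the same error norm, and obtain a strictly faster rate. For every target with algebraically decaying memory, if the best linear networks with $M$ channels converge with exponent $\alpha$, then the best nonlinear networks converge with exponent exactly $\alpha+\frac12$. The upper bound is attained in the original architecture by one fixed continuous activation, and also by ReLU networks with additional pointwise layers. The lower bound holds for all continuous layers and all weights. For seasonal autoregressive targets, ordinary ReLU networks already need exponentially fewer channels than linear convolutional networks.

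## 1 Introduction

Dilated convolutional neural networks (CNNs), such as WaveNet (van den Oord et al., 2016), summarise long stretches of a time series in a few channels. Approximation theory asks how the error depends on the number of channels, and which property of the target governs this dependence.

Jiang, Li and Li (2021) addressed this question for linear targets. Their main theorem bounds the error by the decay of singular values of a tensor built from the target. It covers only the linear activation, and its lower bound does not involve the number of channels. Since the targets are linear, one might expect a nonlinear activation to be of no use. We show that it improves the rate, and we determine by how much.

This paper makes the following contributions.

1. We prove upper and lower bounds for nonlinear CNNs in terms of one spectral quantity $\tau(M)$. The best linear error is essentially $\tau(M)$, and the best nonlinear error is essentially $\tau(M)/\sqrt M$. Both statements hold for each individual target, so no refinement of the linear theory can reach the new rate.
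2. We give explicit targets, seasonal autoregressions of period $P$, that ordinary ReLU CNNs approximate with $O(\log^2P)$ channels. Linear CNNs and linear recurrent networks (RNNs) need width of order $P$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the main theorem, and Section 5 compares the architectures on examples. All proofs are in the appendix.

### 1.1 Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max(u,0)$. The letter $C$ denotes absolute constants. For a square-summable sequence $\rho:\mathbb N\to\mathbb R^d$, the memory tail is
$$\mu(T)=\Big(\sum_{s\ge T}|\rho(s)|^2\Big)^{1/2}.$$
A map $F$ is *homogeneous* if $F(\lambda z)=\lambda F(z)$ for all $\lambda\ge0$.

## 2 Related work

The closest works are Jiang, Li and Li (2021) and Jiang and Li (2023). The second refines the complexity measure of the first and adds an inverse statement. Both analyse linear networks, following the treatment of linear RNNs by Li et al. (2021). The kernel of a linear dilated CNN is a quantised tensor train (Oseledets, 2011; Khoromskij, 2011), which gives the benchmark in Proposition 2. Cohen et al. (2018) also connect dilated networks with tensor decompositions. Hanson and Raginsky (2019) give rates for ReLU temporal CNNs through moduli of continuity, without using the spectrum.

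Our upper bound rests on terminal embeddings (Elkin et al., 2017; Mahabadi et al., 2018), specifically a lemma of Narayanan and Nelson (2019). The advantage of nonlinear encoding that they exploit goes back to Kashin (1977). Treating leading singular directions exactly and sketching the remainder is familiar from randomised linear algebra, for example from Meyer et al. (2021). Our step is to compose such embeddings across the dilations without amplifying errors, and to realise them with few channels.

Our lower bound combines the Borsuk–Ulam method of DeVore et al. (1989) with a form of Pukhov's (1979) inequality between Kolmogorov and Bernstein widths. The special activation follows the idea of Maiorov and Pinkus (1999). The usual superposition constructions for such activations use quadratically many neurons (Kolmogorov, 1957; Yarotsky, 2021). This is too many for our purpose, so Appendix A gives a narrower one. The seasonal example borrows hashing into buckets from frequency estimation in data streams (Charikar et al., 2002).

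## 3 Problem formulation

### 3.1 Functional formulation for temporal data

Inputs belong to $\mathcal X=\ell^2(\mathbb Z;\mathbb R^d)$. The concept space $\mathcal C$ consists of the causal, time-homogeneous families $\boldsymbol H=\{H_t\}$ of continuous linear functionals on $\mathcal X$. By Lemma 1 of Jiang, Li and Li (2021), each has a unique square-summable representation $\rho$ with
$$H_t(x)=\sum_{s\ge0}\rho(s)^\top x(t-s).$$
We use their error measure, which also makes sense for nonlinear models:
$$\|\boldsymbol H-\hat{\boldsymbol H}\|=\sup_{t}\ \sup_{\|x\|_{\mathcal X}\le1}|H_t(x)-\hat H_t(x)|.\tag{1}$$

### 3.2 CNN hypothesis spaces

Fix a filter size $l\ge2$. A CNN with $K$ dilation levels and $M$ channels has the form
$$h_0=x,\qquad h_k(t)=F_k\Big(\big(h_{k-1}(t-jl^{k-1})\big)_{0\le j<l}\Big)\in\mathbb R^{M_k},\qquad \hat H_t(x)=c^\top h_K(t),\tag{2}$$
where $M_k\le M$ for $1\le k\le K$. For a fixed target, we denote the infimum of (1) over each hypothesis space as follows.

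- $E_\sigma(K,M)$: here $F_k(z)=\sigma(W_kz)$, $M_K=1$ and $c=1$. This is exactly the CNN model of Jiang, Li and Li (2021), with activation $\sigma$. For the identity activation we write $E_{\rm lin}$.
- $E_{\rm ReLU}(K,M,D)$: each $F_k$ is a composition of at most $D$ bias-free ReLU layers, all with at most $M$ channels. Thus each dilated convolution is followed by up to $D-1$ pointwise layers. We call the network *ordinary* when $D=1$.
- $E_{\rm cont}(K,M)$: the $F_k$ are arbitrary continuous maps. This covers both previous spaces for continuous $\sigma$, as well as biases, gates and residual connections.
- $E_{\rm hom}(K,M)$: the $F_k$ are continuous and homogeneous. This covers the ReLU spaces above.

## 4 Approximation theory for convolutional structures

### 4.1 Summary of approximation results for linear CNNs

Reshape $\rho$ on $[0,l^K-1]$ into a tensor indexed by the base-$l$ digits of the lag. Take $d=1$ for this summary, and list the singular values of all $K$ single-mode flattenings together as $\sigma_1\ge\dots\ge\sigma_{lK}$. For a non-increasing function $g$, let $C^{(l,g)}(\boldsymbol H)$ be the least $c$ such that $(\sum_{i\ge s+K}\sigma_i^2)^{1/2}\le cg(s)$ for all $s$ and $K$.

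Theorem 4 of Jiang, Li and Li (2021) places the best linear error between
$$\sup_{s\ge l^K}|\rho(s)|\qquad\text{and}\qquad C^{(l,g)}(\boldsymbol H)\,g\big(KM_{\rm eff}^{1/K}-K\big)+\mu(l^K),\tag{3}$$
where $M_{\rm eff}=\sum_{k\ge2}M_kM_{k-1}-lK$. Once $K\ge\ln M_{\rm eff}$, the argument of $g$ is of order $\ln M_{\rm eff}$.

Jiang and Li (2023) use the coefficients of the higher order singular value decomposition (HOSVD) instead. Let $C_1^{(g)}(\boldsymbol H)$ be the least $c$ such that, for all $m$ and $K$, the squares of all but the $m$ largest coefficients sum to at most $cg(m)$. They obtain
$$E_{\rm lin}(K,M)^2\le C_1^{(g)}(\boldsymbol H)\,g(M)+\mu(l^K)^2.\tag{4}$$

### 4.2 Approximation results for nonlinear CNNs

A simple target shows where nonlinearity helps.

**Example 1.** Let $d=1$, $n=l^k$ and $K=2k$. Put $\rho(s)=n^{-1/2}$ for $s=b(n+1)$ with $0\le b<n$, and $\rho(s)=0$ otherwise. Cut the past input into blocks $x_0,\dots,x_{n-1}\in\mathbb R^n$. The output is $n^{-1/2}\sum_b(x_b)_b$.

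Level $k$ applies the same encoder to every block, so it cannot know which coordinate will be needed. A linear encoder with $M\le n$ outputs leaves an error of at least $\sqrt{1-M/n}$. Keeping the $m$ largest entries of a block, with their positions, determines every coordinate to within $|x_b|/\sqrt m$. By Cauchy–Schwarz, the total error is then at most $1/\sqrt m$, whatever the value of $n$.

This encoder is discontinuous, works for one target, and treats one level. The next tool lets us remove all three restrictions.

**Terminal embedding basics.** For vectors $a_1,\dots,a_N\in\mathbb R^n$ and a matrix $G\in\mathbb R^{m\times n}$, define the distortion
$$\gamma=\max_{y\in Y}\big||Gy|-|y|\big|,\qquad Y=\operatorname{conv}\big(\{0\}\cup\{\pm a_b/|a_b|:a_b\ne0\}\big).\tag{5}$$

**Lemma 1.**

1. (Narayanan and Nelson, 2019, Lemma 3.1.) For each $z\in\mathbb R^n$ there is $c^*\in\mathbb R^m$ with $|c^*|\le|z|$ and $|\langle Ga_b,c^*\rangle-\langle a_b,z\rangle|\le\gamma|a_b||z|$ for all $b$.
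2. (From Liaw et al., 2017, Theorem 1.1.) If $G$ has independent $\mathcal N(0,1/m)$ entries, then $\mathbb E\gamma\le C\sqrt{\ln(2N)/m}$.

The vector $c^*$ depends nonlinearly on $z$. Since it is no longer than $z$, the encoding can be repeated at every level without amplification.

**Complexity measure and approximation rates.**

**Definition 1.** For $k\ge1$, let $A_k$ be the matrix with columns
$$a_{k,b}=\big(\rho(bl^k+j)\big)_{0\le j<l^k}\in\mathbb R^{dl^k},\qquad b=0,1,2,\dots$$
For $m\ge1$, the *spectral tail* of $\boldsymbol H$ is
$$\tau(m)=\sup_{k\ge1}\tau_k(m),\qquad \tau_k(m)=\min_{\operatorname{rank}B\le m}\|A_k-B\|_F=\Big(\sum_{i>m}\sigma_i(A_k)^2\Big)^{1/2}.$$

We always have $\tau(m)\le\|\boldsymbol H\|$. Keeping only the first column gives $\tau_k(m)\le\mu(l^k)$.

The following benchmark comes from standard tensor facts. It shows that $\tau$ governs linear CNNs, and that both earlier complexity measures control $\tau$.

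**Proposition 2.** For every $\boldsymbol H\in\mathcal C$,
$$\max\{\tau(M),\mu(l^K)\}\le E_{\rm lin}(K,M)\le\sqrt K\,\tau(M)+\mu(l^K).$$
For $d=1$, whenever the respective complexity measure is finite,
$$\tau(m)\le C^{(l,g)}(\boldsymbol H)\,g(\lfloor2\log_2m\rfloor+1),\qquad \tau(m)^2\le C_1^{(g)}(\boldsymbol H)\,g(m).$$

We now state the main result.

**Theorem 3 (Approximation rate for nonlinear CNNs).** There is a continuous function $\sigma_*:\mathbb R\to\mathbb R$ such that the following holds for all $l\ge2$, $d\ge1$, $\boldsymbol H\in\mathcal C$, $K\ge1$ and $m\ge d$. Put
$$U(K,m)=CK^{3/2}\sqrt{\ln l}\;\frac{\tau(m)}{\sqrt m}+\mu(l^K).$$

**(a)** Let $r\ge1$ be an integer such that $3r+2$ divides $K$. If $M\ge l^{24r}m^{1+1/r}$, then
$$E_{\sigma_*}(K,M)\le U(K,m).$$

**(b)** If $M\ge8lm$ and $D\ge C(ml^K)^3$, then
$$E_{\rm ReLU}(K,M,D)\le U(K,m).$$

**(c)** For every $M\ge1$, with $J=\lceil K\log_2l\rceil+1$,
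$$E_{\rm cont}(K,M)\ge\max\Big\{\frac{\tau(JM)}{8\sqrt{JM+1}},\ \mu(l^K)\Big\},\qquad E_{\rm hom}(K,M)\ge\frac{\tau(M)}{\sqrt{e(M+1)}}.$$

By Proposition 2, the upper bounds apply under the hypotheses of (3) and (4), and they contain the additional factor $m^{-1/2}$. The lower bound is at least as large as the one in (3), and it also accounts for the number of channels.

The factors involving $K$ are polylogarithmic in the receptive field. They do not affect the rate exponent when the memory decays algebraically. For a sequence $f(M)\ge0$, define its *exponent* as $\liminf_{M\to\infty}\ln(1/f(M))/\ln M$, allowing the value $\infty$.

**Corollary 4 (Exact exponent).** Suppose $\mu(T)=O(T^{-\delta})$ for some $\delta>0$, and let $\alpha$ be the exponent of $\tau$. Minimise each error over $K$, and over $D$ where it occurs. Then $E_{\rm lin}$ has exponent $\alpha$, while $E_{\sigma_*}$, $E_{\rm ReLU}$, $E_{\rm hom}$ and $E_{\rm cont}$ all have exponent $\alpha+\frac12$.

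These exponents are reached with $K=O(\ln^2M)$. The network in (a) therefore has $M^{2+o(1)}$ filters, as a linear CNN of the same shape does.

**Remark 1.** The upper bounds need no spectral decay. By (b), every target of norm one is approximated to within $\epsilon+\mu(l^K)$ with $O(ld+l\ln l\cdot K^3\epsilon^{-2})$ channels. In Example 1, linear CNNs need $(1-\epsilon^2)l^{K/2}$ channels.

**Remark 2.** Each upper bound has a cost. In (a) the architecture is unchanged, but $\sigma_*$ is artificial and the size and precision of the weights are not controlled. In (b) the activation is standard, but the pointwise layers are numerous, so the saving is in channels and not in weights. Section 5 gives targets for which neither cost arises. All our statements concern the norm (1), which for nonlinear models differs from the mean square error under white noise.

## 5 Comparison of linear and nonlinear architectures in terms of approximation

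**Example where ordinary ReLU CNNs out-perform linear CNNs and RNNs.** Take $d=1$ and $l=2$. For $0<\beta<1$, consider the seasonal autoregression
$$y(t)=\beta\,y(t-P)+\sqrt{1-\beta^2}\,x(t).$$
It has norm one. Its representation is $\rho(jP)=\sqrt{1-\beta^2}\,\beta^j$ for $j\ge0$, and zero at other lags.

**Theorem 5.** Let $P$ be an odd prime.

1. If $2^K\ge P$, $0<\epsilon<1$ and $M\ge CK\epsilon^{-4}\ln P$, then $E_{\rm ReLU}(K,M,1)\le\epsilon+\beta^{2^K/P}$.
2. If $\beta=e^{-1/(2P)}$, then $\tau(M)^2\ge1-3M/P$ for every $M$.

Take this $\beta$, with $\epsilon=1/4$ and $K=\lceil\log_2(3P^2)\rceil$. An ordinary ReLU CNN reaches error $1/2$ with $O(\ln^2P)$ channels and $O(\ln^5P)$ weights. A linear CNN of any depth needs at least $P/4$ channels.

A linear RNN with $M$ states has representation $c^\top W^{s-1}U$ for $s\ge1$. All columns of its matrices $A_k$ after the first lie in a space of dimension at most $M$. It therefore needs at least $P/4-1$ states.

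**Example where ordinary ReLU CNNs meet the lower bound.** Given $M\ge8l$, take Example 1 with $n$ the least power of $l$ that is at least $2M$. Then $1/\sqrt2\le\tau(M)\le1$, and Theorem 3(b) gives error $O_l((\ln M)^{3/2}M^{-1/2})$ for some $D$.

Now move the coefficient at lag $\sum_js_jl^{j}$ to lag $\sum_js_jl^{jD}$, where $s_j$ are the base-$l$ digits. The new matrix $A_k$ is the old $A_{\lceil k/D\rceil}$ with zero rows and columns inserted, so $\tau$ is unchanged. The pointwise layers become dilated layers that use only their first tap. For the new target,
$$\frac1{\sqrt{2e(M+1)}}\le E_{\rm ReLU}(KD,M,1)\le O_l\Big(\frac{(\ln M)^{3/2}}{\sqrt M}\Big),$$
while every linear CNN with $M$ channels has error at least $1/\sqrt2$. So the factor $M^{-1/2}$ in Theorem 3(c) is optimal up to logarithms even for ordinary ReLU networks.

**Example where nonlinearity does not help.** For $\rho(s)=\beta^s$ we have $\tau(1)=0$. One linear channel attains the error $\mu(l^K)$, and by Theorem 3(c) no nonlinear CNN with $K$ levels does better.

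## 6 Conclusion

Memory and spectrum continue to govern the approximation of linear temporal relationships when the CNN is nonlinear. The memory term is unchanged, and the spectral term gains half an order in the number of channels. No choice of continuous layers gains more.

Two questions remain open here. One is the optimal dependence on $K$ in Theorem 3. The other is which targets enjoy the full gain with ordinary ReLU networks.

# Appendix

## A Nonlinear encoders

### A.1 Terminal embeddings

*Proof of Lemma 1.* By the minimax theorem,
$$\min_{|c|\le|z|}\max_{y\in Y}\big(\langle y,z\rangle-\langle Gy,c\rangle\big)=\max_{y\in Y}\big(\langle y,z\rangle-|z||Gy|\big)\le\gamma|z|.$$
Taking $y=\pm a_b/|a_b|$ gives part 1.

The cited deviation theorem, whose Gaussian case is due to Schechtman, states that $\mathbb E\gamma\le Cm^{-1/2}\,\mathbb E\sup_{y\in Y}|\langle\xi,y\rangle|$ for a standard Gaussian vector $\xi$. The last expectation is at most $\sqrt{2\ln(2N)}$. ∎

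Next we compute an encoder of this kind with a narrow ReLU network. We use damped cyclic projections, in the spirit of Halpern (1967), and treat channels as registers, as in Hanin and Sellke (2017).

**Lemma A.1.** In the setting of (5), there is a map $c:\mathbb R^n\to\mathbb R^m$ such that, for all $z$ and $b$,
$$|c(z)|\le|z|,\qquad|\langle Ga_b,c(z)\rangle-\langle a_b,z\rangle|\le(3\gamma+m^{-1/2})|a_b||z|.$$
It is a linear function of the last layer of a bias-free ReLU network with $2(n+m)+6$ channels and at most $C(n^{3/2}+N^2m\ln(8Nm))$ layers.

*Proof.* We may discard zero vectors and assume $|a_b|=1$.

*Step 1: estimating the norm.* Let $q=\lceil\pi\sqrt n\rceil$, $\nu_0=0$ and
$$\nu_i=\max_{0\le j<q}\big(\nu_{i-1}\cos(2\pi j/q)+z_i\sin(2\pi j/q)\big).$$
Then $\nu_i$ lies between $\cos(\pi/q)$ times and $1$ times $(\nu_{i-1}^2+z_i^2)^{1/2}$. Since $\cos^n(\pi/q)\ge(1-\frac1{2n})^n\ge\frac12$, the number $\nu=2\nu_n$ satisfies $|z|\le\nu\le2|z|$.

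*Step 2: projections.* Put $f_b(c)=\langle Ga_b,c\rangle-\langle a_b,z\rangle$ and $S_b=\{c:|f_b(c)|\le\gamma\nu\}$. By Lemma 1, all the $S_b$ contain a common point $c^*$ with $|c^*|\le|z|$. The orthogonal projection onto $S_b$ is the identity if $Ga_b=0$. Otherwise it is
$$c\mapsto c-\frac{(f_b(c)-\gamma\nu)_+-(-f_b(c)-\gamma\nu)_+}{|Ga_b|^2}\,Ga_b.\tag{6}$$

Let $\Pi$ be the composition of these $N$ projections, and let $\eta=1/(4Nm)$. The contraction $(1-\eta)\Pi$ has a fixed point $\bar c$. Put $y=\Pi\bar c$, so that $\bar c=(1-\eta)y$. Let $\Delta_b$ be the length of the $b$-th projection step on the way from $\bar c$ to $y$.

Each step reduces the squared distance to $c^*$ by at least $\Delta_b^2$. Hence $|y-c^*|^2+\sum_b\Delta_b^2\le|(1-\eta)y-c^*|^2$, which gives
$$\eta(2-\eta)|y|^2+\sum_b\Delta_b^2\le2\eta|y||z|.$$
It follows that
$$|\bar c|\le\frac{1-\eta}{1-\eta/2}|z|\le(1-\eta/2)|z|,\qquad\sum_b\Delta_b^2\le\eta(2|y||z|-|y|^2)\le\eta|z|^2.$$
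In particular, $\operatorname{dist}(\bar c,S_b)\le\sum_{b'}\Delta_{b'}\le|z|/(2\sqrt m)$.

Define $c(z)$ by applying $(1-\eta)\Pi$ exactly $\lceil\eta^{-1}\ln(2/\eta)\rceil$ times, starting from $0$. Then $|c(z)-\bar c|\le\eta|z|/2$. Thus $|c(z)|\le|z|$ and $\operatorname{dist}(c(z),S_b)\le|z|/\sqrt m$. Since $|Ga_b|\le1+\gamma$,
$$|f_b(c(z))|\le2\gamma|z|+(1+\gamma)|z|/\sqrt m\le(3\gamma+m^{-1/2})|z|.$$

*Step 3: size.* We store $z$, $c$, the current norm estimate and a running maximum, which makes $n+m+2$ registers. A register $u$ passes through a layer as the pair $u_+,(-u)_+$. Two more channels suffice for (6), or for one update $\max(u,v)=u+(v-u)_+$. Counting the updates in Steps 1 and 2 gives the depth. ∎

### A.2 Limits of continuous encoders

**Lemma A.2.** Let $n>M\ge1$, let $\psi:S^{n-1}\to\mathbb R^M$ be continuous, and put $Z=\{z:\psi(z)=\psi(-z)\}$. Let $A$ have finitely many columns $a_b\in\mathbb R^n$, and put $w_b=\max_{z\in Z}\langle a_b,z\rangle$. Then
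$$\min_{\operatorname{rank}B\le M}\|A-B\|_F^2\le e(M+1)\sum_bw_b^2.$$

*Proof.* The set $Z$ is compact and symmetric. By the Borsuk–Ulam theorem, it meets every subspace of dimension $M+1$. We may assume $\operatorname{rank}A>M$.

Fix $\delta>0$, put $u_b=a_b/(w_b+\delta)$, and let $\mathcal S=\operatorname{conv}\{u_bu_b^\top\}$. For $\Sigma\in\mathcal S$ and $z\in Z$ we have $z^\top\Sigma z\le1$. Choosing $z$ in the span of $M+1$ leading eigenvectors shows that $\lambda_{M+1}(\Sigma)\le1$.

Choose $\Sigma\in\mathcal S$ to maximise $\lambda_1\cdots\lambda_M$, and call the maximum $\Delta>0$. Let $V$ be the span of $M$ leading eigenvectors, and let $\Sigma_V$ be the part of $\Sigma$ on $V$. Fix $b$ with $h=\operatorname{dist}(u_b,V)>0$, and put $\theta=1/(M+1)$. Then
$$(1-\theta)\Sigma_V+\theta u_bu_b^\top\preceq(1-\theta)\Sigma+\theta u_bu_b^\top\in\mathcal S.$$
On $V+\mathbb Ru_b$, the left side has determinant $(1-\theta)^M\Delta\,\theta h^2$. The product of the $M+1$ leading eigenvalues of the right side is at most $\Delta$. Monotonicity of eigenvalues gives
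$$h^2\le(M+1)(1+1/M)^M\le e(M+1).$$
Thus $\operatorname{dist}(a_b,V)^2\le e(M+1)(w_b+\delta)^2$ for every $b$. Sum over $b$ and let $\delta\to0$. ∎

### A.3 Narrow superpositions

A *circuit* alternates affine maps with layers of *gates*, where each gate is an arbitrary continuous function $\mathbb R\to\mathbb R$. Its depth is the number of gate layers, and its width is the largest number of gates in a layer. A product costs two gates, since $4uv=(u+v)^2-(u-v)^2$.

The proof below uses shifted grids, as in Kolmogorov's theorem, together with the erasure locator polynomial from Reed–Solomon decoding.

**Lemma A.3.** Let $I$ be a compact interval, $q\ge2$, $r\ge0$ and $n=q^r$. Every continuous $f:I^n\to\mathbb R^p$ is a uniform limit of circuits of depth $3r+1$ and width at most $\max\{5(n+p),25qn\}$.

*Proof.* We first show that $f$ is a uniform limit of maps
$$x\mapsto\Psi\Big(\sum_{j=1}^n\psi_j(x_j)\Big),\tag{7}$$
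where each $\psi_j:I\to\mathbb R^{4n}$ is continuous and $\Psi$ is a circuit of depth $3$ and width at most $5(n+p)$.

*The inner sum.* Fix $h>0$. Choose pairwise disjoint sets $B_1,\dots,B_{2n}\subset I$, each a finite union of nondegenerate closed intervals, such that every component of $I\setminus B_s$ has length at most $h$. Choose a continuous $\zeta:I\to[1,2n]$ equal to $s$ on $B_s$. For a large integer $Q$, choose continuous functions $\chi_s$ that take distinct constant values in $\{0,\dots,Q-1\}$ on the components of $I\setminus B_s$. Define
$$\kappa_s(x)=\sum_jQ^j\chi_s(x_j),\qquad\Lambda_x(u)=\prod_j(\zeta(x_j)-u).$$

The set $(I\setminus B_s)^n$ is a finite union of boxes. The function $\kappa_s$ is constant on each box and takes different values on different boxes. If $x$ lies in none of these boxes, then $\Lambda_x(s)=0$. Also, $\Lambda_x(u)\ge1$ for $u\le0$.

The inner sum in (7) consists of the $\kappa_s(x)$ and the numbers $\ln\Lambda_x(-i)$ for $0\le i\le n$. These are $3n+1\le4n$ sums of univariate continuous functions.

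*The outer circuit.* Consider a batch $f_1,\dots,f_n$ of output coordinates, padded with zeros if needed. Let $\pi_x$ be the polynomial of degree less than $n$ with $\pi_x(-i)=f_i(x)$ for $1\le i\le n$. Let $\ell_s$ be the Lagrange basis for the nodes $1,\dots,2n$. Since $\Lambda_x\pi_x$ has degree less than $2n$,
$$f_i(x)=\frac1{\Lambda_x(-i)}\sum_{s=1}^{2n}\ell_s(-i)\,\Lambda_x(s)\,\pi_x(s).\tag{8}$$

Pick one point $x'$ in each box for $s$, and choose a continuous $g_s$ with $g_s(\kappa_s(x'))=\pi_{x'}(s)$ at these points. Replace $\pi_x(s)$ in (8) by $g_s(\kappa_s(x))$. Terms with $\Lambda_x(s)=0$ do not change. In every other term, $x$ lies in a box, so the replaced factor changes by at most the modulus of continuity of $x\mapsto\pi_x(s)$ at scale $h$. That function does not depend on $h$, and $|\Lambda_x(s)|\le(2n)^n$. The error therefore tends to zero uniformly as $h\to0$.

The modified formula takes three layers:

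1. Evaluate the $g_s$ and the exponentials of $\ln\Lambda_x(-i)$. The values $\Lambda_x(s)$ are then linear combinations of these exponentials, by interpolation.
2. Form the $2n$ products $\Lambda_x(s)g_s(\kappa_s(x))$, and the $n$ reciprocals using the gate $1/\max(u,1)$.
3. Form the $n$ final products.

The width is at most $5n$ per batch, and there are $\lceil p/n\rceil$ batches. This proves (7).

*Induction on $r$.* For $r=0$, one layer of $p$ gates suffices. For $r\ge1$, split the inner sum in (7) into $q$ groups of $n/q$ variables. Each group gives a continuous map $I^{n/q}\to\mathbb R^{4n}$. By induction, it is a uniform limit of circuits of depth $3r-2$ and width at most $25n$. Run these $q$ circuits in parallel and then apply the continuous map $\Psi$. ∎

## B Proofs

### B.1 Proof of Proposition 2

Write $s=\sum_{k=1}^Ks_kl^{k-1}$ in base $l$. A linear CNN has representation $\hat\rho(s)^\top=W_K[s_K]\cdots W_1[s_1]$ for $s<l^K$, and zero afterwards, where $W_k[j]$ is the matrix of tap $j$. These are exactly the tensor trains of ranks at most $M$, with the input coordinate included in the first mode. All their matrices $A_k$ have rank at most $M$. For linear models, (1) equals $\|\rho-\hat\rho\|_2$, so the lower bound follows.

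Theorem 2.2 of Oseledets (2011) states that a tensor whose $k$-th unfolding is within $\epsilon_k$ of rank $M$ is within $(\sum_k\epsilon_k^2)^{1/2}$ of a tensor train of ranks at most $M$. Applied to $\rho$ on $[0,l^K-1]$, it gives the upper bound.

For the first comparison, let $s=\lfloor2\log_2m\rfloor+1$ and retain the $s+K-1$ largest single-mode singular values, or all of them if there are fewer. Say $r_j$ of them belong to mode $j$. The squared error of the truncated HOSVD is at most the sum of the discarded squares (De Lathauwer et al., 2000), so the error is at most $C^{(l,g)}(\boldsymbol H)g(s)$. If some $r_j=0$, the truncation vanishes. Otherwise $\prod_jr_j\le2^{\sum_j(r_j-1)}\le m^2$, and its $k$-th unfolding has rank at most
$$\min\Big(\prod_{j\le k}r_j,\ \prod_{j>k}r_j\Big)\le m.$$

For the second comparison, a sum of $m$ elementary tensors has all unfolding ranks at most $m$. In both cases, fix $k$ and let $K\to\infty$. ∎

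### B.2 The multilevel construction

**Proposition B.1.** Let $m\ge d$, and let $v_0(t)\in\mathbb R^{2m}$ be $x(t)$ padded with zeros. There are continuous maps $\Phi_1,\dots,\Phi_{K-1}:\mathbb R^{2lm}\to\mathbb R^{2m}$ with $|\Phi_k(z)|\le|z|$, and a vector $a\in\mathbb R^{2lm}$, such that the model
$$z_k(t)=\big(v_{k-1}(t-jl^{k-1})\big)_{0\le j<l},\qquad v_k(t)=\Phi_k(z_k(t)),\qquad\hat H_t(x)=\langle a,z_K(t)\rangle$$
has error at most $U(K,m)$. Each $\Phi_k$ is a linear function of the last layer of a bias-free ReLU network with at most $8lm$ channels and $C(ml^K)^3$ layers.

*Proof.* Put $n=2lm$ and $N_k=l^{K-k}$.

*Step 1: definition.* For $0\le b<N_0$, let $a_b^{(0)}\in\mathbb R^{2m}$ be $\rho(b)$ padded with zeros. Given the vectors $a_b^{(k-1)}$, stack them as
$$\bar a_b^{(k)}=\big(a^{(k-1)}_{lb+j}\big)_{0\le j<l}\in\mathbb R^n,\qquad0\le b<N_k.$$
Let $\bar A_k$ be the matrix with these columns. For $k=K$ there is one column, which we take as $a$.

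For $k<K$, choose measurably an orthogonal matrix $\binom{U_k}{V_k}$ whose first $m$ rows $U_k$ are leading left singular vectors of $\bar A_k$. Then $\theta_k=\|V_k\bar A_k\|_F$ is the distance from $\bar A_k$ to the matrices of rank at most $m$.

Draw a fresh matrix $G_k\in\mathbb R^{m\times(n-m)}$ with independent $\mathcal N(0,1/m)$ entries. Apply Lemma A.1 to $G_k$ and the vectors $V_k\bar a_b^{(k)}$. Call the distortion $\gamma_k$ and the encoder $c_k$. Set
$$L_k=\binom{U_k}{G_kV_k},\qquad a_b^{(k)}=L_k\bar a_b^{(k)},\qquad\Phi_k(z)=\binom{U_kz}{c_k(V_kz)}.$$
Then $|\Phi_k(z)|\le|z|$, and
$$\big|\langle a_b^{(k)},\Phi_k(z)\rangle-\langle\bar a_b^{(k)},z\rangle\big|\le(3\gamma_k+m^{-1/2})\,|V_k\bar a_b^{(k)}|\,|z|.\tag{9}$$

The encoder uses $2n+6$ channels, and carrying $U_kz$ uses $2m$ more. The total is $(4l+2)m+6\le8lm$. The depth bound follows from Lemma A.1.

*Step 2: the error for fixed matrices.* Let $\|x\|_{\mathcal X}\le1$. For $0\le k<K$, define
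$$S_k=\sum_{b<N_k}\big\langle a_b^{(k)},v_k(t-bl^k)\big\rangle.$$
Then $|H_t(x)-S_0|\le\mu(l^K)$. Regrouping the terms gives
$$S_{k-1}=\sum_{b<N_k}\big\langle\bar a_b^{(k)},z_k(t-bl^k)\big\rangle,$$
so in particular $S_{K-1}=\hat H_t(x)$.

No $\Phi_k$ increases norms, so induction gives $\sum_{b<N_k}|z_k(t-bl^k)|^2\le1$. By (9) and Cauchy–Schwarz, $|S_k-S_{k-1}|\le(3\gamma_k+m^{-1/2})\theta_k$. This holds for all $x$ and $t$ simultaneously. Hence
$$\|\boldsymbol H-\hat{\boldsymbol H}\|\le\mu(l^K)+\sum_{k=1}^{K-1}(3\gamma_k+m^{-1/2})\theta_k.\tag{10}$$

*Step 3: spectral tails do not grow on average.* Let $A_k'$ consist of the first $N_k$ columns of $A_k$. Then $\bar A_k=R_kA_k'$, where $R_1$ is the padding isometry and $R_{k+1}=I_l\otimes(L_kR_k)$.

Conditionally on $G_1,\dots,G_{k-1}$, we have $\mathbb E|L_kv|^2=|v|^2$ for every $v$. By induction, $\mathbb E|R_kv|^2=|v|^2$ for every deterministic $v$.

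Let $B$ be a best approximation of $A_k'$ of rank at most $m$. It is deterministic, and $R_kB$ also has rank at most $m$. Therefore
$$\mathbb E\theta_k^2\le\mathbb E\|R_k(A_k'-B)\|_F^2=\|A_k'-B\|_F^2\le\tau(m)^2.$$

Finally, $\theta_k$ and the vectors defining $\gamma_k$ are determined by $G_1,\dots,G_{k-1}$. Since $2N_k\le l^K$, Lemma 1 bounds the conditional expectation of $\gamma_k$ by $C\sqrt{K\ln l/m}$. So the right side of (10) has expectation at most $U(K,m)$, and some choice of the matrices achieves this bound. ∎

### B.3 Proof of Theorem 3

**Part (b).** Use Proposition B.1, and absorb the final linear map of each $\Phi_k$ into the next convolution. Level $K$ computes $(\pm\langle a,z_K\rangle)_+$, and the readout takes the difference.

**Part (a).** Enumerate the polynomials with rational coefficients as $p_1,p_2,\dots$. For $|u|\le1$ and $i\ge1$, set
$$\sigma_*(u)=1+u,\qquad\sigma_*(4i+u)=p_i(u).$$
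Extend $\sigma_*$ continuously to $\mathbb R$. By the Weierstrass theorem, every gate restricted to an interval $[-R,R]$ is a uniform limit of single neurons $u\mapsto\sigma_*(4i+u/R)$.

*Step 1: circuits.* Put $D=3r+2$, $L=l^D$ and $K'=K/D$. Apply Proposition B.1 with filter size $L$ and $K'$ levels. The matrices of Definition 1 for base $L$ are among those for base $l$. Also $L^{K'}=l^K$ and $K'^{3/2}\sqrt{\ln L}\le K^{3/2}\sqrt{\ln l}$. The error is therefore at most $U(K,m)$.

For $\|x\|_{\mathcal X}\le1$, all arguments of the $\Phi_k$ lie in the unit ball. Approximate each $\Phi_k$ on $[-2,2]^{2Lm}$ by Lemma A.3, taking $q=\lceil(2Lm)^{1/r}\rceil$ and adding dummy variables. By uniform continuity, the resulting change in the model can be made arbitrarily small.

Append a layer of identity gates that holds the output. Each circuit now has depth $D$ and width at most
$$w=25q^{r+1}\le200\cdot2^rL^2m^{1+1/r}.$$
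Put $z_0=x$, and realise the padding map $\Phi_0$ by $D$ layers of identity gates.

*Step 2: one layer per dilation.* Divide the $K$ layers into $K'$ stages of $D$ layers. In stage $k$, let $y_i(t)$ be the $i$-th gate layer of the circuit for $\Phi_{k-1}$ on the input $y_0(t)=z_{k-1}(t)$. We let layer $i$ of this stage hold
$$\big(y_i(t-jL^{k-1})\big)_{0\le j<l^i}.$$

This layer has dilation $l^{i-1}L^{k-1}$. Write $j=j'+j''l^{i-1}$ with $j'<l^{i-1}$ and $j''<l$. The required argument $y_{i-1}(t-jL^{k-1})$ is then copy $j'$ of the previous layer, read through tap $j''$. So the layer can be computed.

The last layer of stage $k$ holds $z_k(t)$. The very last layer consists of identity gates, so we may replace it by one identity gate computing $\langle a,z_{K'}(t)\rangle$. Every layer has at most $Lw$ gates.

*Step 3: one activation and no biases.* Add to each hidden layer a channel with zero weights. It outputs $\sigma_*(0)=1$ and supplies the biases of the next layer.

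The first layer only copies numbers $u\in[-1,1]$. It can store $\sigma_*(u)=1+u$ instead, and the next layer subtracts the constant. Replace every later gate by a single $\sigma_*$-neuron that approximates it on a large enough interval. By uniform continuity on compact sets, the change in the output is again arbitrarily small.

The number of channels is at most
$$Lw+1\le2^{8+r}l^{9r+6}m^{1+1/r}\le l^{24r}m^{1+1/r}.$$

**Part (c).** Let a model (2) have error $E$. If $\|x\|_{\mathcal X}\le1$ and $\hat H_0(x)=\hat H_0(-x)$, then linearity of $H_0$ gives
$$E\ge|H_0(x)|.\tag{11}$$
Inputs supported on lags $s\ge l^K$ show that $E\ge\mu(l^K)$. Consequently $E\ge\tau_k(1)$ for all $k>K$, and it remains to treat $k\le K$.

Put $n=dl^k$ and $x_b=(x(-bl^k-j))_{0\le j<l^k}\in\mathbb R^n$. Then $H_0(x)=\sum_b\langle a_{k,b},x_b\rangle$. The first $k$ levels define a continuous map $\phi:\mathbb R^n\to\mathbb R^M$, and $\hat H_0(x)$ depends on $x$ only through the vectors $\phi(x_b)$.

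*Homogeneous layers.* If $n\le M$, then $\tau_k(M)=0$. Otherwise apply Lemma A.2 to $\psi=\phi|_{S^{n-1}}$ and the first $N$ columns of $A_k$. Choose $z_b\in Z$ with $\langle a_{k,b},z_b\rangle=w_b$, and put $W=(\sum_bw_b^2)^{1/2}$.

If $W>0$, take $x_b=(w_b/W)z_b$ for $b<N$, and set all other inputs to zero. This input has norm one, and homogeneity gives $\phi(x_b)=\phi(-x_b)$ for all $b$. By (11), $E\ge W$, which also holds if $W=0$. Thus
$$\tau_k(M)\le\sqrt{e(M+1)}\,E+\mu(Nl^k).$$
Letting $N\to\infty$ proves the bound on $E_{\rm hom}$.

*Continuous layers.* Let $J\ge2$ be any integer. If $n\le JM$, then $\tau_k(JM)=0$. Otherwise apply Lemma A.2 to
$$\psi(z)=\big(\phi(2^{-j}z)\big)_{0\le j<J}\in\mathbb R^{JM}$$
and the first $N=2^{J-1}$ columns of $A_k$. Define $z_b$ and $W$ as before.

If $W>0$, let $t_b$ be the largest element of $\{0,2^{1-J},\dots,\frac12,1\}$ that does not exceed $w_b/W$. Take $x_b=t_bz_b$ for $b<N$, and zero elsewhere. This input has norm at most one, and $\phi(x_b)=\phi(-x_b)$ for all $b$.

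We have $t_b\ge w_b/(2W)$ unless $w_b/W<2^{1-J}$. The exceptional indices contribute at most $N4^{1-J}\le\frac12$ to $\sum_bw_b^2/W^2$. By (11), $E\ge\sum_bt_bw_b\ge W/4$. Since $Nl^k\ge2^J$, we conclude that for every $K$ and every $J\ge2$,
$$\tau(JM)\le4\sqrt{e(JM+1)}\,E_{\rm cont}(K,M)+\mu(2^J).\tag{12}$$
For $J=\lceil K\log_2l\rceil+1$ we have $\mu(2^J)\le\mu(l^K)\le E_{\rm cont}(K,M)$. The claim follows because $4\sqrt e+1<8$. ∎

### B.4 Proof of Corollary 4

Take $K$ of order $\ln^2M$. Then $K=M^{o(1)}$, and $\mu(l^K)$ decays faster than every power of $M$. Proposition 2 shows that $E_{\rm lin}$ has exponent $\alpha$.

Theorem 3(b), with $m=\lfloor M/(8l)\rfloor$, gives exponent at least $\alpha+\frac12$ for $E_{\rm ReLU}$, and hence for $E_{\rm hom}$ and $E_{\rm cont}$. For fixed $r$, Theorem 3(a) with $m=\lfloor(Ml^{-24r})^{r/(r+1)}\rfloor$ gives exponent at least $\frac r{r+1}(\alpha+\frac12)$ for $E_{\sigma_*}$. Now let $r\to\infty$.

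Conversely, suppose $\inf_KE_{\rm cont}(K,M)\le M^{-a}$ for all large $M$. Apply (12) with $J_M=\lceil\ln^2M\rceil+2$ to get $\tau(J_MM)\le M^{-a+1/2+o(1)}$. The function $\tau$ is non-increasing, and consecutive values of $J_MM$ have ratio tending to one. Hence $\alpha\ge a-\frac12$. Every other error is at least $E_{\rm cont}$, which completes the proof. ∎

## C Special structures of seasonal targets

*Proof of Theorem 5.* Choose $k\ge1$ so that $N=2^k$ satisfies $P/2<N\le P$. Each block of $N$ consecutive lags contains at most one multiple of $P$.

**Part 2.** Each column of $A_k$ has at most one nonzero entry, so the rows are orthogonal. Since $P$ is odd, each row collects the values $\rho(jP)$ for $j$ in one residue class modulo $N$. The squared singular values sum to one, and each is at most
$$\frac{1-\beta^2}{1-\beta^{2N}}\le\frac{1/P}{1-e^{-1/2}}\le\frac3P.$$

**Part 1.** Put $\eta=\epsilon^2/8$, $B=\lceil18K/\eta\rceil$ and $R=\lceil\eta^{-1}\log_2P\rceil$.

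*Step 1: tests for divisibility.* For $\omega\in\{1,\dots,P-1\}$, let $c_j$ be an integer nearest to $B\omega2^{j-1}/P$. For a lag $s=\sum_{j=1}^Ks_j2^{j-1}$, put $\varphi(s)=\sum_js_jc_j$. Then $|\varphi(s)-B\omega s/P|\le K/2$.

Let $I\subset\mathbb Z_B$ be the set of residues of the integers in $[-K/2,K/2]$. Say that $\omega$ *accepts* $s$ if $\varphi(s)\bmod B\in I$. Multiples of $P$ are always accepted.

If $s$ is accepted, then $\omega s$ is within $PK/B$ of a multiple of $P$. If $P\nmid s$ and $\omega$ is uniform, then $\omega s$ is a uniform nonzero residue, because $P$ is prime. This event then has probability at most $2PK/(B(P-1))\le\eta/6$.

Draw $R$ independent multipliers. By the Chernoff bound, for each nonzero residue of $s$ the event occurs at least $\eta R$ times with probability at most $2^{-\eta R}\le1/P$. There are $P-1$ such residues. So there is a list $\Omega$ of $R$ multipliers such that every non-multiple of $P$ is accepted by at most $\eta R$ of them.

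*Step 2: the network.* Put $\lambda=\beta^{1/P}$. For each $\omega\in\Omega$, each sign and each $i\in\mathbb Z_B$, define
$$u_0^\pm(t,i)=\pm x(t)\mathbf 1_{i\in I},\qquad u_j^\pm(t,i)=u_{j-1}^\pm(t,i)\ \oplus\ \lambda^{2^{j-1}}u_{j-1}^\pm(t-2^{j-1},i+c_j).$$
Here $\oplus$ is the maximum for $j\le k$ and the sum for $j>k$. The output is $\sqrt{1-\beta^2}$ times the average over $\Omega$ of $u_K^+(t,0)-u_K^-(t,0)$.

We have $\max(u,v)=(u-v)_++v_+-(-v)_+$ and $u+v=(u+v)_+-(-u-v)_+$. Each update therefore takes at most three channels of one layer, with the linear combination absorbed into the next layer. This is an ordinary ReLU CNN with $6RB\le CK\epsilon^{-4}\ln P$ channels.

*Step 3: the error.* Put $\xi_s=\lambda^sx(t-s)$. Let $\xi_s^\omega=\xi_s$ if $\omega$ accepts $s$, and $\xi_s^\omega=0$ otherwise. With $T_b=\{bN,\dots,(b+1)N-1\}$, unrolling the recursion gives
$$u_K^+(t,0)-u_K^-(t,0)=\sum_{b<2^K/N}\Big(\max_{s\in T_b}\xi_s^\omega+\min_{s\in T_b}\xi_s^\omega\Big).$$

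Let $\xi_b^*$ be the value of $\xi_s$ at the multiple of $P$ in $T_b$, or zero if there is none. The target truncated to lags below $2^K$ equals $\sqrt{1-\beta^2}\sum_b\xi_b^*$. Let $\delta_{\omega,b}$ be the maximum of $|\xi_s^\omega|$ over the non-multiples of $P$ in $T_b$. We claim that
$$\Big|\max_{T_b}\xi^\omega+\min_{T_b}\xi^\omega-\xi_b^*\Big|\le2\delta_{\omega,b}.$$
This is clear if $T_b$ contains no multiple of $P$. Suppose it contains one. If $\xi_b^*$ is the maximum or the minimum, the other extreme is attained at a non-multiple, since $N\ge2$. Otherwise both extremes are attained at non-multiples, and the expression inside the absolute value lies between them. This proves the claim.

By the choice of $\Omega$,
$$\frac1R\sum_{\omega\in\Omega}\delta_{\omega,b}^2\le\eta\sum_{s\in T_b}\xi_s^2\le\eta\lambda^{2Nb}\sum_{s\in T_b}x(t-s)^2.$$
Apply Cauchy–Schwarz first over $\omega$ and then over $b$. Since $\lambda^{2N}\le\beta$, the error on the truncated target for $\|x\|_{\mathcal X}\le1$ is at most
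$$2\sqrt{\frac{\eta(1-\beta^2)}{1-\lambda^{2N}}}\le2\sqrt{\eta(1+\beta)}\le\epsilon.$$
The remaining lags contribute at most $\mu(2^K)\le\beta^{2^K/P}$. ∎
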